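# Survival Estimation for Missing not at Random Censoring Indicators with a Learned Copula: Minimax Rates for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When censoring indicators are missing not at random, the conditional survival function can be estimated by feeding the Beran estimator with the output of a copula selection model. The available guarantees need a known copula, whereas in applications its parameter is fitted together with two neural networks. We determine when this can succeed. Consider the Gaussian copula and ReLU networks of width $W$ with a fixed number $L\ge2$ of hidden layers, with no exclusion restriction. Up to logarithmic factors, the minimax risk for the correlation is $\min\{1,\varepsilon/\kappa^2,\varepsilon^{1/3}\}$, where $\varepsilon=W^{2L+1}/\sqrt n$ and $\kappa$ measures the variation of a selection index. The minimax risk for the survival function is this quantity plus the complete-data rate. A two-step likelihood estimator attains both rates. Learning the dependence therefore requires about $W^{4L+2}$ observations, although about $W^2$ suffice when it is known.

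## 1 Introduction

Survival records often give the time at which follow-up ended without saying whether it ended with the event of interest. A death certificate may be ambiguous, or a vital status may remain unconfirmed. The chance of such a gap plausibly depends on the missing status itself. The censoring indicator is then missing not at random (MNAR), and survival curves that ignore this are biased.

With complete indicators, the standard conditional estimator is that of Beran [2]. Replacing the indicators by estimated conditional probabilities was studied by Dikta [7], and related methods handle indicators missing at random (MAR) [22, 25]. Escobar-Bach and Goudet [8] carried this approach to the MNAR setting. They link the indicator and its missingness through a copula, as in the selection models of [12, 23], and fit both equations by neural networks. Their theory assumes that the copula is known. In their data analysis they also maximize the likelihood over a Gaussian correlation $\rho$, and they leave the justification of this step open.

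Existing results on selection models do not cover that procedure. An exclusion restriction identifies the dependence [4, 11], but both networks in [8] receive the same inputs. Other results rely on a linear outcome index [14, 15, 27], and Han and Lee [10] argue that without an exclusion restriction even the linear bivariate probit is at best weakly identified. Song [21] studies minimax estimation in the linear Heckman model with a continuous outcome, and Howe [13] experiments with a deep outcome equation and an instrument. To our knowledge, neither a rate nor an impossibility result is available when both equations are networks.

Here we obtain both, and at every fixed depth they match up to logarithmic factors. The correlation is identified unless both networks are constant. However, the number of observations needed to learn it is governed by the number of affine pieces that a network can produce, which far exceeds its number of weights. With three hidden layers, as in [8], the required sample size grows like $W^{14}$, against $W^2$ for a known copula.

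The upper bound rests on a curvature inequality: any change of $\rho$ that preserves the law of the data must bend the outcome equation. We combine it with the piece-counting argument of Yarotsky [26] and Safran and Shamir [19]. For the lower bound, a deep network imitates the bent equation, using ideas of Daubechies et al. [5, 6]. This alone yields $W^{2L}/\sqrt n$, which is not sharp. We then hide the approximation error inside random networks with compound Poisson knots, by the moment-matching method of [3, 17].

Section 2 presents the model, the estimators and the upper bounds. Section 3 contains the lower bounds and their consequences, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Unknown Dependence Parameter

### 2.1 Model and Estimators

Let $Y$ and $Y^{\rm c}$ be positive survival and censoring times, independent given a covariate $X\in[0,1]^d$. Put $T=\min(Y,Y^{\rm c})$, $\delta=\mathbf 1\{Y\le Y^{\rm c}\}$ and $Z=(T,X)$. The binary variable $\xi$ equals one when $\delta$ is recorded. We observe $n\ge3$ independent copies of $(T,X,\xi,\xi\delta)$. The target is $F(t|x)=\mathbb P(Y\le t|X=x)$ on $\mathcal Z=[0,1]^{d+1}$, and nothing is assumed after time 1. The loss is
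$$\|\tilde F-F\|_*=\int_{[0,1]^d}\sup_{t\le1}|\tilde F(t|x)-F(t|x)|\,dx ,$$
while $\|\cdot\|$ denotes the norm of $L_2(\mathcal Z)$.

We fix $d\ge1$, $B\ge4$, $\bar\rho\in(0,1)$ and $\eta\in(0,1]$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on these numbers and on the kernel below. They do not depend on $n$, $W$, $L$ or $\kappa$.

Let $\mathcal N(W,L)$ be the set of functions $\mathcal Z\to[-B,B]$ computed by a fully connected network with $L$ hidden layers of at most $W$ neurons, activation $\sigma(u)=\max(u,0)$ and affine output. The weights are unrestricted. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Phi_2(\cdot,\cdot;\rho)$ for the standard bivariate normal distribution function.

**Assumption $(\mathcal H)$.** The density of $X$ and, on $\mathcal Z$, the conditional hazard $\lambda(t|x)$ of $T$ take values in $[1/B,B]$. Moreover $|\lambda(t|x)-\lambda(t|\tilde x)|\le B|x-\tilde x|^\eta$.

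**Assumption $(\mathcal C)$.** Given $Z=z\in\mathcal Z$, the pair $(\delta,\xi)$ has the law of $(\mathbf 1\{U_1\le h_0(z)\},\mathbf 1\{U_2\le\ell_0(z)\})$. Here $h_0,\ell_0\in\mathcal N(W,L)$, and $(U_1,U_2)$ is standard bivariate normal with unknown correlation $\rho_0\in[-\bar\rho,\bar\rho]$.

We measure the variation of a network $u$ by
$$S(u)=\Big(\int_{\mathcal Z}|\nabla u|^{4/5}\Big)^{5/4}.$$
This is the length of the slope vector when $u$ is affine, and it vanishes only when $u$ is constant.

**Assumption $(\mathcal S_\kappa)$.** The functions $h_0$ and $\ell_0$ are $B$-Lipschitz, $S(h_0)+S(\ell_0)\ge1/B$, and $S(\ell_0-\rho_0h_0)\ge\kappa$.

For $\kappa\in[0,1]$, let $\mathcal P(W,L,\kappa)$ be the set of laws satisfying these three assumptions. Under each of them,
$$F(t|x)=1-\exp\Big(-\int_0^t\Phi(h_0(s,x))\,\lambda(s|x)\,ds\Big).\tag{2.1}$$

For $\theta=(h,\ell,\rho)$ in $\Theta=\mathcal N(W,L)^2\times[-\bar\rho,\bar\rho]$, the outcomes $\{\xi=0\}$, $\{\xi=1,\delta=1\}$ and $\{\xi=1,\delta=0\}$ have conditional probabilities
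$$q_\theta=\big(1-\Phi(\ell),\ \Phi_2(h,\ell;\rho),\ \Phi(\ell)-\Phi_2(h,\ell;\rho)\big).$$
We study the procedure applied to real data in [8], fitted on the observations with $T_i\le1$. First, $\hat\ell_n$ maximizes the probit log-likelihood of the $\xi_i$ over $\mathcal N(W,L)$. Second, $(\hat h_n,\hat\rho_n)$ maximizes the log-likelihood of $q_{(h,\hat\ell_n,\rho)}$ over $\mathcal N(W,L)\times[-\bar\rho,\bar\rho]$. Any measurable choice within 1 of each supremum is allowed. Finally, the generalized Beran estimator is
$$\check F_n(t|x)=1-\prod_{T_i\le t}\Big(1-\frac{w_i(x)}{\sum_{j:T_j\ge T_i}w_j(x)}\Big)^{\Phi(\hat h_n(Z_i))},\qquad w_i(x)=\frac{K((x-X_i)/b)}{\sum_jK((x-X_j)/b)},$$
with $0/0=0$ and $b=n^{-1/(2\eta+d)}$. The kernel $K\ge0$ is bounded, supported in the unit ball, and bounded away from zero on the ball of radius $1/2$.

### 2.2 Asymptotic Properties

The map $u\mapsto\Phi_2(u,v;r)$ increases strictly from $0$ to $\Phi(v)$. Hence
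$$\Phi_2\big(g_{\rho,r}(u,v),v;r\big)=\Phi_2(u,v;\rho)\tag{2.2}$$
defines a function $g_{\rho,r}(u,v)$, which is real-analytic in its four arguments by the implicit function theorem. The triples $(h,\ell,\rho)$ and $(g_{\rho,r}(h,\ell),\ell,r)$ generate the same data. All information on $\rho$ thus comes from the failure of $g_{\rho,r}(h,\ell)$ to be a network. The next lemma quantifies this failure.

**Lemma 2.1.** *Let $(u(t),v(t))\in[-B,B]^2$ be affine on an interval, with slopes $(u',v')$. Let $\rho,\tilde\rho\in[-\bar\rho,\bar\rho]$ and $\Delta=|\tilde\rho-\rho|$. Then*
$$\operatorname{sign}(\rho-\tilde\rho)\,\frac{d^2}{dt^2}\,g_{\rho,\tilde\rho}(u(t),v(t))\ \gtrsim\ \Delta\,(v'-\rho u')^2+\Delta^3\,(u'^2+v'^2).$$

This leads to a global stability inequality.

**Proposition 2.1.** *For all $\theta=(h,\ell,\rho)$ and $\tilde\theta=(\tilde h,\tilde\ell,\tilde\rho)$ in $\Theta$, with $\Delta=|\tilde\rho-\rho|$,*
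$$\Delta\,S(\ell-\rho h)^2+\Delta^3\big(S(h)+S(\ell)\big)^2\lesssim(W+1)^{2L}\,\|q_\theta-q_{\tilde\theta}\|,$$
*and $\|h-\tilde h\|\lesssim\Delta+\|q_\theta-q_{\tilde\theta}\|$.*

Any two architectures embed in a common one. It follows that $\rho_0$ and $F$ are identified among networks of all sizes unless $h_0$ and $\ell_0$ are both constant. In that case (2.2) shows that identification fails.

To state the rates, define
$$\alpha_n=\frac{L\,W^{(L\wedge2)/2}\log n}{\sqrt n},\qquad\varepsilon_n^+=(W+1)^{2L}\alpha_n,\qquad r_\kappa(\varepsilon)=\min\Big\{1,\frac{\varepsilon}{\kappa^2},\varepsilon^{1/3}\Big\},$$
with $\varepsilon/0=\infty$.

**Theorem 2.1.** *For all $W,L\ge1$ and $\kappa\in[0,1]$, uniformly over $\mathcal P(W,L,\kappa)$,*
$$\mathbb E|\hat\rho_n-\rho_0|\lesssim r_\kappa(\varepsilon_n^+),\qquad\mathbb E\|\check F_n-F\|_*\lesssim n^{-\eta/(2\eta+d)}+r_\kappa(\varepsilon_n^+).$$

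The estimators do not use $\kappa$. For comparison, we record two situations in which the factor $(W+1)^{2L}$ disappears. The second is a quantitative form of identification by an exclusion restriction [4, 11].

**Proposition 2.2.** *Consider a law in $\mathcal P(W,L,0)$ and suppose that either*

*(i) $\rho_0$ is known and held fixed in the second step, or*

*(ii) $h_0$ and the candidates for $\hat h_n$ do not depend on $x_d$, while $\|\ell_0-\int_0^1\ell_0\,dx_d\|\ge1/B$.*

*Then $\mathbb E\|\check F_n-F\|_*\lesssim n^{-\eta/(2\eta+d)}+\alpha_n$.*

## 3 Minimax Lower Bounds

We now show that the slow rate of Theorem 2.1 cannot be avoided by any estimator. Put $\gamma_1=5/2$ and $\gamma_L=2L+1$ for $L\ge2$, so that $\varepsilon_n^+\le L(W+1)^{\gamma_L}\log n/\sqrt n$. For a sufficiently large constant $C_0$, let
$$m=\max\Big\{1,\Big\lfloor\frac W{C_0\log n}\Big\rfloor\Big\},\qquad\varepsilon_n^-=\frac{m^{\gamma_L}}{\sqrt n\,\log n}.$$

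**Proposition 3.1.** *There are constants $c_0\in(0,\bar\rho]$ and $n_0$ with the following property. Let $n\ge n_0$, $W,L\ge1$ and $\kappa\in[0,1]$. Let $\rho^0,\rho^1\in[-\bar\rho,\bar\rho]$ be at distance $\Delta=c_0\,r_\kappa(\varepsilon_n^-)$. Then there are priors $\Pi^0,\Pi^1$ on $\mathcal P(W,L,\kappa)$ such that:*

*(i) the correlation equals $\rho^i$ under $\Pi^i$;*

*(ii) the two mixture laws of the sample are at total variation distance at most $1/2$;*

*(iii) the values of $\int F(1|x)\,dx$ under the two priors lie in sets at distance $\gtrsim\Delta$.*

Let $\mathcal R_n(\rho)$ and $\mathcal R_n(F)$ be the minimax risks over $\mathcal P(W,L,\kappa)$ for the losses $|\cdot|$ and $\|\cdot\|_*$. Our main result follows.

**Theorem 3.1.** *For all $n\ge n_0$, $W,L\ge1$ and $\kappa\in[0,1]$,*
$$r_\kappa(\varepsilon_n^-)\ \lesssim\ \mathcal R_n(\rho)\ \lesssim\ r_\kappa(\varepsilon_n^+),$$
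$$n^{-\eta/(2\eta+d)}+r_\kappa(\varepsilon_n^-)\ \lesssim\ \mathcal R_n(F)\ \lesssim\ n^{-\eta/(2\eta+d)}+r_\kappa(\varepsilon_n^+).$$
*For fixed $L$, both $\varepsilon_n^-$ and $\varepsilon_n^+$ equal $W^{\gamma_L}/\sqrt n$ up to powers of $\log n$. The estimators $\hat\rho_n$ and $\check F_n$ are then minimax up to such powers.*

Substituting particular architectures gives the following thresholds.

**Corollary 3.1.** *Fix $L$ and let $W=\lfloor n^a\rfloor$ with $a\ge0$.*

*(i) For every $\kappa$, both risks tend to zero if $a<1/(2\gamma_L)$ and stay bounded away from zero if $a>1/(2\gamma_L)$.*

*(ii) For fixed $\kappa>0$, the complete-data rate $n^{-\eta/(2\eta+d)}$ is attained if $a<d/\{2\gamma_L(2\eta+d)\}$, and is unattainable if $a$ exceeds this value.*

*If instead $W\ge2C_0\log n$ and $L\ge\log n$, neither $\rho_0$ nor $F$ has a uniformly consistent estimator.*

For $L\ge2$ the threshold in (i) is $1/(4L+2)$, whereas a known copula gives consistency for every $a<1/2$. When $W$ and $L$ are both of order $\log n$, the network has only $O(\log^3n)$ weights. A known copula then gives the complete-data rate, while one unknown scalar can rule out uniform consistency.

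**Remark 3.1.** For a fixed architecture and $\kappa=0$, the rate for $\rho_0$ is $n^{-1/6}$ up to logarithms. This exponent is familiar from parametric selection models with singular information [16, 18]. Theorem 3.1 places the transition between the regular and singular regimes at $\kappa\approx(W^{\gamma_L}/\sqrt n)^{1/3}$.

**Remark 3.2.** The lower bound $\min(1,\varepsilon_n^-)$ is not specific to the Gaussian copula. Let $D_r(u,v)$ be distribution functions with standard normal margins and positive densities, real-analytic in $(u,v,r)$, with $\partial_rD_r\neq0$ and $r$ in a compact interval. The solution of the analogue of (2.2) differs from $u$ by a quantity of exact order $\Delta=|r-\rho|$, whose first three derivatives are $O(\Delta)$. The proof of Proposition 3.1 therefore applies with $\kappa=0$ and $\omega=\Delta=c_0\min(1,\varepsilon_n^-)$, with constants depending on the family.

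**Remark 3.3.** If the copula is left entirely unspecified, $F$ is not identified even for affine $h_0$ and $\ell_0$. Take a smooth, compactly supported $\chi$ equal to one on $[-B-1,B+1]^2$, and set
$$D(u,v)=\Phi_2(u,v;\rho_0)+\chi(u,v)\{\Phi_2(u-s,v;\rho_0)-\Phi_2(u,v;\rho_0)\}.$$
For small $s$, this is a distribution function with positive density and standard normal margins. The model $(h_0+s,\ell_0,D)$ gives the same data and, by (2.1), a different $F$.

## 4 Discussion and Perspectives

Maximizing the likelihood over the correlation, as proposed in [8], is valid and essentially optimal when the two equations are small networks. For large networks no method succeeds uniformly. In particular, take $\rho^0=0$ in Proposition 3.1. Once $\varepsilon_n^-\ge1$, every test of MAR against the fixed alternative $\rho_0=c_0$ has worst-case error probabilities summing to at least $1/2$. A small correlation fitted with a wide network should therefore not be taken as evidence for MAR. In that regime an excluded covariate or a sensitivity analysis in $\rho$ is the appropriate tool.

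The results have some limits. The bounds differ by a factor $(\log n)^{O(L)}$, and the constants are not numerical. The upper bound concerns near-global maximizers in a correctly specified model, and says nothing about the dynamics of gradient descent. The lower bound passes to every larger model and uses bounded Lipschitz functions, but their network weights may be large. The rates under weight penalties remain open.

## References

[1] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[2] R. Beran. Nonparametric regression with randomly censored survival data. Technical report, Berkeley, 1981.

[3] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[4] V. Chernozhukov, I. Fernández-Val, S. Luo. Distribution regression with sample selection and UK wage decomposition. arXiv:1811.11603.

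[5] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55, 2022.

[6] I. Daubechies, R. DeVore, N. Dym, et al. Neural network approximation of refinable functions. arXiv:2107.13191.

[7] G. Dikta. On semiparametric random censorship models. *J. Statist. Plann. Inference* 66, 1998.

[8] M. Escobar-Bach, O. Goudet. Survival estimation for missing not at random censoring indicators based on copula models. arXiv:2009.01726.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[10] S. Han, S. Lee. Estimation in a generalization of bivariate probit models with dummy endogenous regressors. arXiv:1808.05792.

[11] S. Han, E. Vytlacil. Identification in a generalization of bivariate probit models with dummy endogenous regressors. *J. Econometrics* 199, 2017.

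[12] J. Heckman. Sample selection bias as a specification error. *Econometrica* 47, 1979.

[13] G. L. Howe. Heckman-corrected epistemic uncertainty: selection on unobservables defeats importance weighting. arXiv:2607.05806.

[14] S. Khan, E. Tamer, Q. Yao. SS-BGD: a sphere sieve batch gradient descent algorithm for selective-labels models. arXiv:2612.06149.

[15] D. Kim, Y. J. Lee. Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

[16] L.-F. Lee, A. Chesher. Specification testing when score test statistics are identically zero. *J. Econometrics* 31, 1986.

[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[18] A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6, 2000.

[19] I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

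[20] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 1953.

[21] Z. Song. Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

[22] S. Subramanian. Survival analysis for the missing censoring indicator model using kernel density estimation techniques. *Stat. Methodol.* 3, 2006.

[23] W. van de Ven, B. van Praag. The demand for deductibles in private health insurance: a probit model with sample selection. *J. Econometrics* 17, 1981.

[24] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[25] Q. Wang, K. W. Ng. Asymptotically efficient product-limit estimators with censoring indicators missing at random. *Statist. Sinica* 18, 2008.

[26] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[27] Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.

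## A Supplementary Material

**Proof of Lemma 2.1.** Put $\tau_r=\sqrt{1-r^2}$ and $R=\phi/\Phi$. By Sampford [20], $R'<0$ and $R''>0$ on $\mathbb R$. Recall the classical identities
$$\partial_u\Phi_2(u,v;r)=\phi(u)\,\Phi\Big(\frac{v-ru}{\tau_r}\Big),\qquad\partial_r\Phi_2(u,v;r)=\frac{\phi(u)}{\tau_r}\,\phi\Big(\frac{v-ru}{\tau_r}\Big).$$
Write $G_r(t)=g_{\rho,r}(u(t),v(t))$, $z_r=(v-rG_r)/\tau_r$ and $y_r=v'-rG_r'$, where primes on $G_r$ refer to $t$. By compactness, $z_r$ is bounded. Differentiating (2.2) in $r$, and then twice in $t$, gives
$$\partial_rG_r=-\frac{R(z_r)}{\tau_r},\qquad\partial_rG_r'=-\frac{R'(z_r)}{\tau_r^2}\,y_r,\qquad\partial_rG_r''=-\frac{R''(z_r)}{\tau_r^3}\,y_r^2+\frac{rR'(z_r)}{\tau_r^2}\,G_r''.\tag{A.1}$$
Since $G_\rho=u$ is affine, the last equation has the solution
$$G_{\tilde\rho}''=-\int_\rho^{\tilde\rho}E_r\,y_r^2\,dr,\qquad E_r=\frac{R''(z_r)}{\tau_r^3}\exp\Big(\int_r^{\tilde\rho}\frac{sR'(z_s)}{\tau_s^2}\,ds\Big).\tag{A.2}$$
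The factor $E_r$ lies between two positive constants. It remains to bound $I=\int y_r^2\,dr$ from below, where the integral is over the interval between $\rho$ and $\tilde\rho$.

By (A.1) and the Cauchy–Schwarz inequality, $G_r'=u'+O(\sqrt{\Delta I})$ on this interval. Hence $y_r=y_\rho-(r-\rho)u'+O(\sqrt{\Delta I})$. As $\Delta\le2$,
$$I\gtrsim\int\big(y_\rho-(r-\rho)u'\big)^2dr=\Delta y_\rho^2\mp\Delta^2y_\rho u'+\tfrac13\Delta^3u'^2\gtrsim\Delta y_\rho^2+\Delta^3u'^2 .$$
The last step uses that $a^2\mp ac+c^2/3$ is positive definite. We conclude from $y_\rho=v'-\rho u'$ and $v'^2\le2y_\rho^2+2u'^2$. $\square$

**Proof of Proposition 2.1.** Let $e=g_{\rho,\tilde\rho}(h,\ell)-\tilde h$. The first coordinate of $q$ gives $|\ell-\tilde\ell|\lesssim|q_\theta-q_{\tilde\theta}|$ pointwise. The second coordinate and (2.2) then give
$$\big|\Phi_2(g_{\rho,\tilde\rho}(h,\ell),\ell;\tilde\rho)-\Phi_2(\tilde h,\ell;\tilde\rho)\big|\lesssim|q_\theta-q_{\tilde\theta}| .$$
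Since $\partial_u\Phi_2$ is bounded below on compact sets,
$$\|e\|\lesssim\|q_\theta-q_{\tilde\theta}\|.\tag{A.3}$$
By (A.1), $|g_{\rho,\tilde\rho}(h,\ell)-h|\lesssim\Delta$, which proves the second claim.

Now fix a coordinate $j$ and a unit segment of $\mathcal Z$ parallel to it. Each hidden layer multiplies the number of affine pieces along the segment by at most $W+1$. The segment therefore splits into at most $N_*=3(W+1)^L$ intervals $I_k$ on which $h$, $\ell$ and $\tilde h$ are all affine.

Let $(u,a)$ be one of the pairs $(\ell-\rho h,\Delta)$, $(h,\Delta^3)$, $(\ell,\Delta^3)$, and let $u_k'$ be the slope of $u$ on $I_k$. By Lemma 2.1, $e''$ has constant sign on $I_k$ and $|e''|\gtrsim a\,u_k'^2$. Identify $I_k$ with $[0,|I_k|]$ and put $\psi(t)=t^2(|I_k|-t)^2$. Then
$$\int e\,\psi''=\int e''\psi,\qquad\int\psi=\frac{|I_k|^5}{30},\qquad\int\psi''^2=\frac{4|I_k|^5}5 .$$
The Cauchy–Schwarz inequality gives $\int_{I_k}e^2\gtrsim a^2u_k'^4|I_k|^5$. By convexity of the fifth power, on the whole segment,
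$$\int e^2\gtrsim a^2\sum_k\big(|I_k|\,|u_k'|^{4/5}\big)^5\ge\frac{a^2}{N_*^4}\Big(\int|\partial_ju|^{4/5}\Big)^5 .$$
Integrate over the other coordinates, apply Jensen's inequality, and choose the $j$ that maximizes $\int_{\mathcal Z}|\partial_ju|^{4/5}$. This gives $\|e\|^2\gtrsim a^2N_*^{-4}S(u)^4$, and (A.3) completes the proof. $\square$

**Proof of Theorem 2.1.** Both losses are bounded, so we may assume $\alpha_n<1$. In particular $W,L\le n$.

**Step 1: the likelihood estimators.** ReLU networks with $s$ parameters and $L$ hidden layers have pseudo-dimension $O(sL\log s)$ [1]. Here $s\lesssim LW^{L\wedge2}$. By [24, Theorem 2.6.7], for every probability measure $Q$ the $L_2(Q)$-entropy of $\mathcal N(W,L)$ at radius $\epsilon<1$ is $O(V\log(2/\epsilon))$, where $V=L^2W^{L\wedge2}\log n$.

We use the following consequence of [9, Theorem 19.3], in which $P_n$ is the empirical measure. If a uniformly bounded class has this entropy bound and satisfies $Pf^2\lesssim Pf$, then with probability at least $1-1/n$,
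$$|P_nf-Pf|\le\tfrac12Pf+O(V\log n/n)\quad\text{for all }f\text{ in the class}.\tag{A.4}$$
Note that $V\log n/n=\alpha_n^2$.

Let $f_\theta=\mathbf 1\{T\le1\}\log(q_{\theta_0}/q_\theta)$, evaluated at the observed outcome. The coordinates of $q_\theta$ and the density of $Z$ on $\mathcal Z$ are bounded above and away from zero. So $f_\theta$ is bounded and Lipschitz in $(h(Z),\ell(Z),\rho)$, and
$$Pf_\theta^2\lesssim\|q_\theta-q_{\theta_0}\|^2\asymp Pf_\theta .$$
Thus (A.4) applies to the $f_\theta$. It applies likewise to the probit log-likelihood ratios of $\xi$ and to the functions $\mathbf 1\{T\le1\}(h-h_0)^2$. We work on the event, of probability at least $1-3/n$, where all three bounds hold.

The definition of $\hat\ell_n$ gives $\|\hat\ell_n-\ell_0\|\lesssim\alpha_n$. Hence $\bar\theta=(h_0,\hat\ell_n,\rho_0)$ satisfies $Pf_{\bar\theta}\lesssim\alpha_n^2$, and so $P_nf_{\bar\theta}\lesssim\alpha_n^2$. For $\hat\theta=(\hat h_n,\hat\ell_n,\hat\rho_n)$ we have $P_nf_{\hat\theta}\le P_nf_{\bar\theta}+1/n$. Therefore
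$$\|q_{\hat\theta}-q_{\theta_0}\|\lesssim\alpha_n.\tag{A.5}$$
With $\Delta=|\hat\rho_n-\rho_0|$, Proposition 2.1 and $(\mathcal S_\kappa)$ give $\Delta\kappa^2+\Delta^3\lesssim\varepsilon_n^+$. This proves the first claim. The second part of Proposition 2.1 and (A.4) also give
$$\mathbb E\,P_n\big[\mathbf 1\{T\le1\}|\hat h_n-h_0|\big]\lesssim\alpha_n+\mathbb E|\hat\rho_n-\rho_0|.\tag{A.6}$$

**Step 2: the weighted empirical functions.** Partition $[0,1]^d$ into equal cubes of diameter between $b/4$ and $b/2$. By Chernoff's bound, every cube contains $\gtrsim nb^d$ of the $X_i$ on an event $\mathcal E$ of probability $1-O(1/n)$. On $\mathcal E$,
$$w_i(x)\lesssim(nb^d)^{-1}\mathbf 1\{|x-X_i|\le b\},\qquad\int w_i(x)\,dx\lesssim1/n.\tag{A.7}$$
Let $H(t|x)=\mathbb P(T\le t|X=x)$ and $H^u(t|x)=\int_0^t\Phi(h_0(s,x))\,dH(s|x)$. Both are $\eta$-Hölder in $x$, uniformly in $t\le1$. Define
$$H_n(t|x)=\sum_iw_i(x)\mathbf 1\{T_i\le t\},\qquad H_n^u(t|x)=\sum_iw_i(x)\Phi(\hat h_n(Z_i))\mathbf 1\{T_i\le t\},$$
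$$e_n(x)=\sup_{t\le1}|H_n-H|(t|x)+\sup_{t\le1}|H_n^u-H^u|(t|x)+\max_iw_i(x).$$

First replace $\hat h_n$ by $h_0$ and condition on the $X_i$. Both sums then have independent terms and bias $O(b^\eta)$. After symmetrizing and ordering the $T_i$, Doob's inequality bounds the expected supremum of each centered sum by $4(\sum_iw_i^2)^{1/2}\lesssim(nb^d)^{-1/2}$. The cost of restoring $\hat h_n$, integrated over $x$, is controlled by (A.6) and (A.7). Thus
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int e_n(x)\,dx\Big]\lesssim n^{-\eta/(2\eta+d)}+\alpha_n+\mathbb E|\hat\rho_n-\rho_0|.\tag{A.8}$$

**Step 3: the product.** We have $1-H(1|x)\ge\exp(-B)$. On $\mathcal E$, if $e_n(x)\le\exp(-B)/4$, then uniformly in $t\le1$,
$$-\log(1-\check F_n(t|x))=\int_0^t\frac{dH_n^u(s|x)}{1-H_n(s^-|x)}+O(e_n)=\int_0^t\frac{dH_n^u}{1-H}+O(e_n)=\int_0^t\frac{dH^u}{1-H}+O(e_n).$$
These equalities use, in turn, the expansion $-\log(1-y)=y+O(y^2)$ for $0\le y\le1/3$, the bound on $H_n-H$, and integration by parts. The last integral equals $-\log(1-F(t|x))$ by (2.1). So $\sup_{t\le1}|\check F_n-F|(t|x)\lesssim e_n(x)$, and this bound is trivial when $e_n(x)>\exp(-B)/4$.

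Consequently $\mathbb E\|\check F_n-F\|_*$ is bounded, up to a constant, by the right side of (A.8). The second claim follows because $\alpha_n\le r_\kappa(\varepsilon_n^+)$. $\square$

**Proof of Proposition 2.2.** In both cases $\bar\theta$ remains a candidate in the second step, so (A.5), (A.8) and Step 3 still hold. This settles (i).

For (ii), apply the second equation of (A.1) with $u'=0$ and $v'=1$. It is linear in $G_r'$, with initial value zero and forcing term $-R'(z_r)/\tau_r^2\gtrsim1$. Hence $\partial_vg_{\rho,\tilde\rho}$ has constant sign and modulus $\gtrsim|\tilde\rho-\rho|$.

Let $e=g_{\rho_0,\hat\rho_n}(h_0,\ell_0)-\hat h_n$. If $z$ and $\tilde z$ differ only in $x_d$, then
$$|e(z)-e(\tilde z)|\gtrsim|\hat\rho_n-\rho_0|\,|\ell_0(z)-\ell_0(\tilde z)|.$$
Squaring and integrating gives $|\hat\rho_n-\rho_0|\lesssim\|e\|$. By (A.3) and (A.5), $\mathbb E|\hat\rho_n-\rho_0|\lesssim\alpha_n$, and we conclude by (A.8). $\square$

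The lower bound needs two auxiliary lemmas. A *spline* will mean a continuous piecewise affine function on $[0,1]$. We write $I_Nu$ for the spline interpolating $u$ at the points $i/N$, and set $Q(s)=s(1-s)/2$. The first lemma shows that random splines can conceal the parabola $Q$.

**Lemma A.1.** *Let $k\ge1$ and $J=3k$. There are random $J$-Lipschitz splines $V^0,V^1$, with at most $J$ knots and vanishing at $0$ and $1$, such that $\bar V^0=V^0$ and $\bar V^1=Q+V^1$ are bounded by $J$ and*
$$\Big|\mathbb E\prod_{l=1}^r\bar V^0(s_l)-\mathbb E\prod_{l=1}^r\bar V^1(s_l)\Big|\le4J^re^{-k}\qquad\text{for all }r\le k\text{ and }s_1,\dots,s_r\in[0,1].$$

**Proof.** Bernstein's inequality states that $|p'(0)|\le k\sup_{[-1,1]}|p|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $k$, such that
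$$\int a\,d\nu(a)=1,\qquad\int a^r\,d\nu(a)=0\quad(2\le r\le k).$$
Let $\nu^0$ and $\nu^1$ be its positive and negative parts.

Put $\Gamma(s,y)=\min(s,y)-sy$. As a function of $s$, this is a 1-Lipschitz spline with one knot, vanishing at $0$ and $1$. Moreover $0\le\Gamma\le1/4$ and $\int_0^1\Gamma(s,y)\,dy=Q(s)$.

Let $U^i(s)=\sum a\,\Gamma(s,y)$, where the sum runs over the points $(a,y)$ of a Poisson process on $[-1,1]\times[0,1]$ with intensity $\nu^i(da)\,dy$. The joint cumulant of $U^i(s_1),\dots,U^i(s_r)$ is
$$\int a^r\,d\nu^i(a)\int_0^1\prod_l\Gamma(s_l,y)\,dy .$$
Thus $U^0$ and $Q+U^1$ have the same joint cumulants, and hence the same joint moments, up to order $k$.

The number $N^i$ of points is Poisson with mean at most $k$. Set $V^i=U^i\mathbf 1\{N^i\le J\}$. On $\{N^i>J\}$, the truncated and untruncated functions, with or without $Q$, are bounded by $N^i$. Truncation therefore changes a moment of order $r\le k$ by at most
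$$2\,\mathbb E\big[(N^i)^r;\,N^i>J\big]\le2J^r\,\mathbb Ee^{N^i-J}\le2J^re^{(e-1)k-3k}\le2J^re^{-k}.\qquad\square$$

The second lemma places these splines inside a network. Its first step is a form of the two-layer construction in [5], and its recursion is inspired by the cascade in [6]. For $N=m^L$, $M=m^{L\wedge2}$ and $t\in[0,1)$, write
$$j(t)=\lfloor Nt\rfloor\bmod M,\qquad s(t)=Nt-\lfloor Nt\rfloor .$$
Functions of $t$ are extended to $t=1$ by continuity.

**Lemma A.2.** *Let $m\ge2$ and $L,D,J\ge1$. Let $p$ be a polynomial of degree at most $D$, and let $a$ be constant on each interval $[i/m,(i+1)/m)$. Let $V_0,\dots,V_{M-1}$ be splines with at most $J$ knots, vanishing at $0$ and $1$. Then*
$$t\mapsto I_Np(t)+a(t)\,V_{j(t)}(s(t))$$
*is computed by a network with $L$ hidden layers and width $O((D+J)m)$.*

**Proof. Step 1: one or two layers.** A spline is a constant plus a linear combination of the functions $\sigma(t-y)$, where $y$ is zero or a knot. This settles $L=1$.

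We claim that a spline $u$ with at most $k^2$ knots is computed by two layers of width $O(k)$. Add dummy knots if necessary, and split the knots into $k$ consecutive groups $y_{i1},\dots,y_{ik}$. Let $c_{il}$ be the change of slope at $y_{il}$, with positive and negative parts $c_{il}^\pm$. Enclose the groups in the interiors of disjoint closed intervals $\mathcal I_i\subset(0,1)$. Let $\mathcal Y$ consist of $0$, $1$, the endpoints of the $\mathcal I_i$, and one point in each gap between them.

Let $u_l^\pm$ be the spline with knots in $\mathcal Y$ that equals $c_{il}^\pm(t-y_{il})$ on each $\mathcal I_i$ and vanishes at the other points of $\mathcal Y$. Then
$$u_0=u-\sum_{l=1}^k\{\sigma(u_l^+)-\sigma(u_l^-)\}$$
has knots only in $\mathcal Y$. The first layer provides all splines with knots in $\mathcal Y$. The second computes $\sigma(u_l^\pm)$ and $\sigma(\pm u_0)$. This proves the claim and settles $L=2$.

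**Step 2: multiplication by step functions.** Let $L\ge3$. Networks can be added by placing them side by side. We may therefore treat the two summands separately, and assume that $a$ and the coefficients of $p$ are nonnegative.

Call the intervals $[im^{-k},(i+1)m^{-k})$ the cells of level $k$. Put $s_k=m^kt-\lfloor m^kt\rfloor$ and $e_k=\lfloor ms_k\rfloor$, so that $s_k=(e_k+s_{k+1})/m$. Fix a small $\iota\in(0,m^{-L}/2)$. For a function $c\ge0$ that is constant on cells of level $k$, define splines $A_k[c]$ and $\tilde A_k[c]$ as follows. They vanish at the cell endpoints. At distance at least $\iota$ from those endpoints they equal $c$ and $cs_k$ respectively. They are affine in between.

Let $\Psi$ be a spline that vanishes at $0$ and $1$ and is affine on $[0,m^k\iota]$ and on $[1-m^k\iota,1]$. Then
$$c\,\Psi(s_k)=A_k[c]\;\Psi\big(\tilde A_k[c]/A_k[c]\big),\tag{A.9}$$
where the right side is zero if $A_k[c]=0$. This is clear away from the endpoints. At distance $\beta\iota$ from a left endpoint, with $0\le\beta\le1$, both sides equal $\beta c\,\Psi(m^k\iota)$. Right endpoints are symmetric. Since $\sigma$ is positively homogeneous, the right side of (A.9) is obtained from any network for $\Psi$ by feeding it $\tilde A_k[c]$ and multiplying every bias by $A_k[c]$. Carrying $A_k[c]$ forward costs one neuron per layer.

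Let $\mathcal V_k$ be the space of splines that vanish at $0$ and $1$ and have knots among the points $i/m$ and $i/m\pm m^k\iota$. All of them are linear combinations of the same $3m$ functions $\sigma(s-y)$. Say that a layer *provides* the affine combinations of its neurons. Then (A.9) gives:

$(\ast)$ If layer $k$ provides $A_k[c]$ and $\tilde A_k[c]$, then $3m$ neurons in layer $k+1$ provide $c\,\Psi(s_k)$ for all $\Psi\in\mathcal V_k$. In particular, they provide $A_{k+1}[c\,\varphi(e_k)]$ and $\tilde A_{k+1}[c\,\varphi(e_k)]$ for every function $\varphi\ge0$.

For $k=0$ and constant $c$, the conclusion holds directly with the neurons $\sigma(t-y)$.

**Step 3: the two summands.** On cells of level $k$, write $p=\sum_{i\le D}c_{k,i}s_k^i$. The coefficients satisfy
$$c_{k+1,l}=\sum_{i\ge l}c_{k,i}\binom il m^{-i}e_k^{\,i-l},$$
so they are nonnegative. The maps $A_k$ and $\tilde A_k$ are additive. By $(\ast)$ and induction, $3m(D+1)$ neurons per layer provide all the $A_k[c_{k,i}]$ and $\tilde A_k[c_{k,i}]$. In layer $k+1$ the same neurons provide
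$$I_{m^{k+1}}p-I_{m^k}p=\sum_ic_{k,i}\Psi_i(s_k),\qquad\Psi_i=I_m(s^i)-I_1(s^i)\in\mathcal V_k .$$
Two more neurons per layer carry the running sum, so layer $L$ provides $I_Np$.

The function $a$ depends only on $e_0$. By $(\ast)$, layer $L-2$ provides $A_{L-2}[a]$ and $\tilde A_{L-2}[a]$. The second summand equals $a\,\Psi(s_{L-2})$, where $\Psi$ is the concatenation of $V_0,\dots,V_{m^2-1}$ rescaled to $[0,1]$. This spline has at most $(J+1)m^2$ knots. For $\iota$ small enough (A.9) applies, and by Step 1 two further layers of width $O(m\sqrt J)$ suffice. $\square$

**Proof of Proposition 3.1.** Hidden constants do not depend on $c_0$. We choose $c_0$ small and then $n_0$ large.

If $\varepsilon_n^->1$, replace $m$ by the smallest integer for which $\varepsilon_n^-\ge1$. This leaves $\Delta$ unchanged. In all cases $(m-1)^{\gamma_L}\le\sqrt n\log n$. Put $N=m^L$ and $M=m^{L\wedge2}$. Since $\gamma_L\ge\frac52(L\wedge2)$, for large $n$ we have
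$$M\le n^{1/4},\qquad\varepsilon_n^-=\frac{N^2}{\log n}\sqrt{\frac Mn},\qquad\Delta\ge\frac{c_0}{\sqrt n\log n}.\tag{A.10}$$

**Step 1: two equivalent smooth models.** Take $X$ uniform and $\lambda\equiv1$. All networks below depend on $t$ only. A function $h$ is realized by giving $Y$ and $Y^{\rm c}$ the hazards $\Phi(h)$ and $1-\Phi(h)$ on $[0,1]$, and drawing $\xi$ given $(\delta,Z)$ according to $(\mathcal C)$. After time 1, both hazards equal $1/2$ and $\xi=1$.

Let $\kappa_1=\kappa+C_1\Delta$, with $C_1\ge1$ fixed in Step 2 and $c_0\le1/C_1$. Then $\Delta\le\kappa_1\le2$. Set
$$\ell(t)=(\rho^0+\kappa_1)t,\qquad g(t)=g_{\rho^0,\rho^1}(t,\ell(t)),\qquad\omega=\Delta\kappa_1^2 .$$
By (A.1), $g(t)-t$ has constant sign and modulus of exact order $\Delta$. For $r$ between $\rho^0$ and $\rho^1$, we also have $G_r'=1+O(\Delta)$ and $y_r=O(\kappa_1)$. Formula (A.2) gives $G_r''=O(\omega)$. Differentiating (A.2), with $E_r'=O(1)$ and $y_r'=-rG_r''$, we obtain
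$$|g''|+|g'''|\lesssim\omega.\tag{A.11}$$

By joint analyticity and compactness, $g$ has a uniformly bounded holomorphic extension to a fixed neighborhood of $[0,1]$. Polynomial approximation of $g'$ therefore converges geometrically. So there is a polynomial $p$ of degree $D\lesssim\log n$ with $|p-g|+|p'-g'|\le n^{-2}$ on $[0,1]$.

Let $\pi(u,v;r)=\Phi_2(u,v;r)/\Phi(v)$, the probability of $\delta=1$ given $\xi=1$. By (2.2),
$$\pi_*(t):=\pi(t,\ell(t);\rho^0)=\pi(g(t),\ell(t);\rho^1).$$
This function is bounded away from $0$ and $1$. The derivatives
$$\mu_0(t)=\partial_u\pi(t,\ell(t);\rho^0),\qquad\mu_1(t)=\partial_u\pi(g(t),\ell(t);\rho^1)$$
are uniformly Lipschitz and lie between positive constants. Put $a_0=g''\mu_1/\mu_0$, $a_1=g''$ and $\bar a_i(t)=a_i(\lfloor mt\rfloor/m)$. By (A.11), $|a_i|\lesssim\omega$ and $|\bar a_i-a_i|\lesssim\omega/m$.

**Step 2: the priors.** Let $k=\lceil\log n\rceil$ and $J=3k$. If $M>\log^2n$, let $V_0^i,\dots,V_{M-1}^i$ be independent copies of the spline $V^i$ from Lemma A.1. Otherwise set them all to zero. The prior $\Pi^i$ has correlation $\rho^i$, selection function $\ell$ and outcome function $h^i$, where
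$$h^0(t)=t+\frac{\bar a_0(t)}{N^2}\,V^0_{j(t)}(s(t)),\qquad h^1(t)=I_Np(t)+\frac{\bar a_1(t)}{N^2}\,V^1_{j(t)}(s(t)).$$
If $m\ge2$, Lemma A.2 shows that these are networks of depth $L$ and width $O(m\log n)$, which is at most $W$ for $C_0$ large. If $m=1$, they are affine in $t\ge0$ and need width one. The same is always true of $\ell$.

When the random terms are present, $N\ge M>\log^2n$. Their values and slopes are then $O(\omega J/N)=O(\Delta/\log n)$. In either case, $h^i=t+O(\Delta)$ and $(h^i)'=1+O(\Delta)$ almost everywhere. Therefore
$$\ell'-\rho^i(h^i)'=\kappa_1+O(\Delta).$$
The constants so far use only $\Delta\le\kappa_1\le2$. We can thus fix $C_1$ so that this slope is at least $\kappa$. For small $c_0$ the remaining bounds in $(\mathcal C)$ and $(\mathcal S_\kappa)$ hold because $B\ge4$. Both priors are therefore carried by $\mathcal P(W,L,\kappa)$, and (i) holds.

For any realizations of the two priors,
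$$h^1-h^0=I_N(g-t)+O(n^{-2}+\Delta/\log n).$$
For large $n$, this difference has a fixed sign and modulus $\gtrsim\Delta$. By (2.1), this proves (iii).

**Step 3: linearization.** The variables $(Z_l,\xi_l)$, and the indicators with $T_l>1$, have the same law under all these models. We condition on them. The remaining observed indicators are independent Bernoulli variables with parameters $\pi^i(T_l)$, where $\pi^i=\pi(h^i,\ell;\rho^i)$.

We use the following consequence of Pinsker's inequality. Two products of at most $n$ Bernoulli laws, whose parameters are bounded away from $0$ and $1$ and differ by at most $\beta$, are at total variation distance $O(\sqrt n\,\beta)$. Also, by the choice of $\Delta$,
$$\omega\lesssim\Delta\kappa^2+\Delta^3\lesssim c_0\,\varepsilon_n^-.\tag{A.12}$$

If $M\le\log^2n$, then (A.10)–(A.12) give
$$|\pi^1-\pi^0|\lesssim|I_Np-g|\lesssim\omega N^{-2}+n^{-2}\lesssim c_0n^{-1/2}+n^{-2},$$
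and (ii) follows.

Suppose now that $M>\log^2n$, and put $\zeta=\omega J/N^2$. By (A.10) and (A.12), $\zeta\lesssim c_0\sqrt{M/n}$. The error formula for linear interpolation and (A.11) give
$$I_Ng(t)-g(t)=N^{-2}g''(t)\,Q(s(t))+O(\omega N^{-3}).$$
Expand $\pi$ in its first argument, at $t$ for $i=0$ and at $g(t)$ for $i=1$. Since $\mu_0a_0=\mu_1a_1=\mu_1g''$,
$$\pi^i(t)=\pi_*(t)+\frac{\mu_1(t)g''(t)}{N^2}\,\bar V^i_{j(t)}(s(t))+O\Big(\frac\zeta m+\zeta^2+\frac1{n^2}\Big).\tag{A.13}$$
As $\sqrt M\le m$ and $M\le n^{1/4}$, the remainder is $O(c_0n^{-1/2}+n^{-3/4})$. Dropping it changes each mixture law by $O(c_0+n^{-1/4})$ in total variation. We drop it from now on.

**Step 4: comparison of the mixtures.** Group the observed indicators with $T_l<1$ by the value of $j(T_l)$. The groups are independent under each mixture. Since $\mathbb P(T<1,\,j(T)=j)\le1/M$, all groups have size at most $2n/M$ outside an event of probability at most $Me^{-n/(3M)}$.

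Fix a group of size at most $2n/M$. Take as reference the law under which its indicators are independent with parameters $\pi_l=\pi_*(T_l)$. Set
$$\chi_l=\frac{\delta_l-\pi_l}{\sqrt{\pi_l(1-\pi_l)}},\qquad u_l=\frac{\mu_1(T_l)\,g''(T_l)}{N^2\sqrt{\pi_l(1-\pi_l)}} .$$
By (A.13), the two mixtures have densities
$$\mathcal L^i=\mathbb E_V\prod_l\big(1+u_l\,\bar V^i(s(T_l))\,\chi_l\big)$$
with respect to the reference law. Moreover $\sum_lJ^2u_l^2\lesssim n\zeta^2/M\lesssim c_0^2$, so this sum is at most one for small $c_0$.

The products $\prod_{l\in A}\chi_l$, indexed by the subsets $A$ of the group, are orthonormal under the reference law. Hence
$$\mathbb E_{\rm ref}(\mathcal L^0-\mathcal L^1)^2=\sum_A\Big(\prod_{l\in A}u_l^2\Big)\Big(\mathbb E\prod_{l\in A}\bar V^0(s(T_l))-\mathbb E\prod_{l\in A}\bar V^1(s(T_l))\Big)^2 .$$
Use Lemma A.1 when $|A|\le k$, and the bound $|\bar V^i|\le J$ otherwise. Since $\sum_{|A|=r}\prod_{l\in A}J^2u_l^2\le1/r!$, the right side is at most
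$$16e^{-2k}\sum_{r\le k}\frac1{r!}+4\sum_{r>k}\frac1{r!}\lesssim e^{-2k}\le n^{-2}.$$
Each group thus contributes $O(1/n)$ to the total variation distance. Summing over the $M$ groups and adding the previous errors gives the bound
$$O\big(c_0+n^{-1/4}+M/n+Me^{-n/(3M)}\big).$$
This is at most $1/2$ for $c_0$ small and $n$ large, which proves (ii). $\square$

**Proof of Theorem 3.1.** The upper bounds are Theorem 2.1. For the lower bounds, apply Proposition 3.1 with $\rho^0=0$ and $\rho^1=\Delta$. Any estimator of $\rho_0$, or of $\int F(1|x)\,dx$, defines a test between the two priors by selecting the nearer set of values. The two error probabilities of this test sum to at least $1/2$. Hence both risks are $\gtrsim\Delta=c_0r_\kappa(\varepsilon_n^-)$.

It remains to obtain the classical term. Take $X$ uniform, $\rho_0=0$ and $h_0=\ell_0=t$, so that $(\mathcal S_\kappa)$ holds. Let $\beta=1/\lceil n^{1/(2\eta+d)}\rceil$, and let $x_j$ be the lower corners of the $\beta^{-d}$ grid cubes of side $\beta$. For a smooth nonzero $\psi\ge0$ supported in $(0,1)^d$ and a small constant $c$, consider the hazards
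$$\lambda(t|x)=1+c\,\beta^\eta\sum_jv_j\,\psi\Big(\frac{x-x_j}\beta\Big),\qquad v_j\in\{0,1\}.$$
They satisfy $(\mathcal H)$, and we keep the law of $(\delta,\xi)$ given $Z$ the same for all of them. Changing one $v_j$ gives a Kullback–Leibler divergence $O(nc^2\beta^{2\eta+d})=O(c^2)$ between the laws of the sample. By (2.1), it changes $F(1|\cdot)$ only on the $j$-th cube, and there by $\gtrsim c\beta^{\eta+d}$ in $L_1$. Assouad's lemma gives $\mathcal R_n(F)\gtrsim\beta^\eta\gtrsim n^{-\eta/(2\eta+d)}$. Averaging the two lower bounds completes the proof. $\square$
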